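\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bY}{\mathbf{Y}}
\allowdisplaybreaks

\begin{document}
\title{Smart Meter Privacy When Many Users Share the Same Weather}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An energy harvesting device can mask a user's consumption better when the utility provider (UP) does not know the harvested energy. However, the UP reads many smart meters under the same weather. In this paper, privacy is studied for $K$ non-communicating users who have independent and identically distributed (i.i.d.) loads and receive the same harvest, all alphabets being finite. For every battery capacity and harvesting process, hiding the harvest is shown to reduce the minimum leakage by at most two bits per user and time slot as $K\to\infty$, whereas no such universal bound holds for a single user. For an i.i.d. harvest and no battery, the limiting minimum leakage rate is characterized in single-letter form, for every rate of a secret key shared by the users, including zero. The optimal policy discloses a chosen part of the harvest and uses the hidden part of its past as a key. A ternary example shows that the resulting rate can lie strictly between the two known single-user rates, and that memory and a shared key can both strictly improve privacy.
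\end{abstract}

\section{Introduction}

A \textit{smart meter} (SM) gives the utility provider (UP) a detailed record of the energy that a household takes from the grid, and this record exposes the activities of the occupants. A user who owns an energy harvesting device (EHD), such as a solar panel, can alter the record physically, by letting an energy management unit (EMU) serve part of the demand from the harvest.

The mutual information leaked by such systems has been studied with a battery in \cite{Li}, and with a battery and an EHD in \cite{Tan}. Giaconi, G\"und\"uz and Poor \cite{GGP15,GGP18} determined the minimum leakage rate for infinite and zero battery capacity. Without a battery they found two rates: $\cI_0$ if the harvest is hidden from the UP, and $\bar\cI_0\ge\cI_0$ if it is known. Memoryless policies attain both. The same two cases were examined for a finite battery in \cite{GG16}. Several users appear in \cite{GVG}, where one EMU divides an average power budget among them, and there is no random harvest to infer.

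In these works the UP's knowledge of the harvest is fixed by assumption. Yet neighboring panels receive the same sunlight, so each meter carries information about the harvest of the others. Data from nearby homes are in fact used to separate solar generation from consumption \cite{Chen,Brown}. This leads to our question: \textit{how much of the benefit of a hidden harvest survives when the UP reads every meter in the neighborhood?} The UP does not automatically learn the harvest, because the EMUs control what the meters show and can make different weather conditions look alike.

We answer the question for many users with independent and identically distributed (i.i.d.) loads and a common harvest, over finite alphabets. First, at most two bits per slot of the benefit survive in the limit, whatever the battery capacity and the harvesting process. Second, for an i.i.d. harvest and no battery, we give an exact single-letter formula, which in general equals neither $\cI_0$ nor $\bar\cI_0$. We are not aware of earlier results on the fundamental limits of this setting.

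Several ideas come from elsewhere. Disclosing a signal about a hidden state and then acting in a non-revealing way is the splitting method of Aumann and Maschler \cite{AM}. Gossner and Tomala \cite{GT} showed how a team in a repeated game can draw secret correlation from its past, subject to an entropy balance. Our achievability proof adapts the soft covering calculation of \cite{HK} to a tree code. The converse starts from a chain rule argument of the type used in \cite{RT}, and Lemma~\ref{lem:two} is in the spirit of Ziv's bound for universal quantization \cite{Ziv}.

Section~\ref{sec:model} describes the model. Sections~\ref{sec:any} and~\ref{sec:zero} treat arbitrary and zero battery capacity, respectively. Section~\ref{sec:ex} evaluates binary and ternary loads, and Section~\ref{sec:end} concludes.

\section{System Model}\label{sec:model}

There are $K$ users. In slot $t$, user $k$ has input load $X_{k,t}$ and takes the output load $Y_{k,t}$ from the grid. The input loads are i.i.d. over users and slots, with law $p_X$ on a finite set $\cX\subset[0,\infty)$. Every user has an EHD, and all EHDs harvest the same amount $E_t$, which lies in a finite set $\cE\subset[0,\infty)$. Every user also has an initially empty battery of capacity $B_{max}\in[0,\infty]$, whose state obeys
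\begin{gather}
0\le X_{k,t}-Y_{k,t}\le S_{k,t}+E_t,\label{eq:feas}\\
S_{k,t+1}=\min\{S_{k,t}+E_t-(X_{k,t}-Y_{k,t}),B_{max}\}.\label{eq:batt}
\end{gather}

The users exchange neither energy nor messages, and do not see each other's meters. They may hold a common secret key $W$ of rate $R\in[0,\infty]$, which over $n$ slots is uniform on a finite set of size $M\le2^{nR}$. The case $R=0$ requires no prior secret. EMU $k$ also has private randomness $\Lambda_k$. The loads, the harvest sequence, $W$ and $\Lambda_1,\dots,\Lambda_K$ are mutually independent.

The UP knows the statistics and the policies, and observes only $\bY_t=(Y_{1,t},\dots,Y_{K,t})$, $t=1,\dots,n$. Logarithms are binary, $h$ is the binary entropy function, and $a^+=\max\{a,0\}$.

\subsection{Definitions}

\begin{definition}
A length-$n$ policy is a family of maps $Y_{k,t}=f_{k,t}(X_k^t,E^t,W,\Lambda_k)$ satisfying \eqref{eq:feas} and \eqref{eq:batt}. Its leakage rate per user is
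\begin{equation}
L=\frac1{nK}\sum_{k=1}^K I(X_k^n;\bY^n).
\end{equation}
The infimum of $L$ at key rate $R$ is denoted by $L_{K,n}(R)$.
\end{definition}

\begin{definition}
The known-harvest rate $\bar L_n$ is the infimum of $\frac1nI(X^n;Y^n|E^n)$ over length-$n$ single-user policies.
\end{definition}

Rounding each output up to an element of $\cX$ uses no more harvested energy and leaks no more information \cite[Lemma~2]{GGP18}. We therefore take all outputs in $\cX$.

The privacy-power function $\cI(\bar P,\hat P)$ is the minimum of $I(X;Y)$ subject to $0\le X-Y\le\hat P$ and $\Ex[X-Y]\le\bar P$. As in \cite{GGP15}, we write $\cI(e)=\cI(e,e)$. The function $\cI(\cdot,\infty)$ is convex and non-increasing \cite[Lemma~1]{GVG}.

\begin{theorem}[{\cite[Theorems 3 and 4]{GGP15}}]
If $B_{max}=0$ and the harvest is i.i.d., then
\begin{align*}
L_{1,n}(0)&=\cI_0\triangleq\min_{p_{Y|X,E}:\,0\le X-Y\le E}I(X;Y),\\
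\bar L_n&=\bar\cI_0\triangleq\Ex[\cI(E)].
\end{align*}
\end{theorem}

Since the loads are independent over time, any random variable $A$ satisfies
\begin{equation}\label{eq:super}
I(X_k^n;A)\ge\sum_{t=1}^n I(X_{k,t};A).
\end{equation}

\section{EHDs with a Battery of Any Capacity}\label{sec:any}

The sum of the readings tells the UP approximately how much harvested energy is being spent per user. The next theorem shows that this knowledge costs the users nearly as much as disclosure of the harvest. The harvest need not be i.i.d. or stationary here.

\begin{theorem}\label{th:gap}
There is a constant $c$, depending only on $\cX$, such that for every $p_X$, harvesting process, $B_{max}$, $R$, $n$ and $K\ge2$,
\begin{equation}
\bar L_n-2-\frac{c\log K}{\sqrt K}\le L_{K,n}(R)\le\bar L_n.
\end{equation}
\end{theorem}

\begin{lemma}\label{lem:two}
For every $e\ge0$, $\cI(e)\le\cI(e,\infty)+2$.
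\end{lemma}

\begin{proof}
Both functions equal $H(X)$ at $e=0$. For $e>0$, let $Y$ attain $\cI(e,\infty)$ and put $N=\lfloor(X-Y)/e\rfloor$. Then $\Ex[N]\le1$, and comparison with the law $2^{-j-1}$, $j\ge0$, gives $H(N)\le\Ex[N+1]\le2$. The output $Y+eN$ lies in $[X-e,X]$ and leaks at most $I(X;Y)+H(N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
\textit{Achievability.} Let the users run the same single-user policy with independent randomness. They are then independent given $E^n$, so $I(X_k^n;\bY^n)\le I(X_k^n;Y_k^n|E^n)$.

\textit{Converse.} Fix a policy and define
\begin{align*}
m_t&=\frac1K\sum_k\Ex[X_{k,t}-Y_{k,t}\mid W,E^n],\\
s_t&=\frac1K\sum_k\Ex[S_{k,t}\mid W,E^n].
\end{align*}
By causality, $m_t$ depends only on $(W,E^t)$. Averaging \eqref{eq:feas} and \eqref{eq:batt} gives $m_t\le s_t+E_t$ and $s_{t+1}\le\min\{s_t+E_t-m_t,B_{max}\}$. By induction, a single user who generates $W$ privately and spends at most $m_t$ in slot $t$ has battery state at least $s_t$, and hence meets \eqref{eq:feas}. Let this user apply the channel attaining $\cI(m_t)$ in slot $t$. Revealing $W$ cannot decrease the leakage, so Lemma~\ref{lem:two} gives
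\begin{equation}\label{eq:emul}
\bar L_n\le\frac1n\sum_t\Ex[\cI(m_t)]\le2+\frac1n\sum_t\Ex[\cI(m_t,\infty)].
\end{equation}

Now fix $t$ and omit it from the subscripts. Let $\hat P$ be the empirical law of the $K$ pairs $(X_k,Y_k)$, let $P=\Ex[\hat P|W,E^n]$, and let $A=\Ex[X]-\frac1K\sum_kY_k$. The pairs are independent given $(W,E^n)$, so bounding conditional variances yields
\begin{equation}\label{eq:conc}
\Ex\|\hat P-P\|_1\le\frac{|\cX|}{\sqrt K},\qquad
\Ex|A-m|\le\frac{\max\cX}{\sqrt K}.
\end{equation}
The law $\Ex[P|A]$ has first marginal $p_X$, is supported on $y\le x$, and gives $x-y$ the mean $m'=\Ex[m|A]$. Moreover, $\Ex|m'-m|\le2\Ex|A-m|$.

Write $\mathsf I(P)$ for the mutual information of a joint law $P$. Let $\kappa$ be an independent uniform user index, and put $\zeta=(\log K)/\sqrt K$. With constants depending only on $\cX$,
\begin{subequations}
\begin{align}
\frac1K\sum_kI(X_k;\bY)&\ge I(X_\kappa;Y_\kappa|A)\label{eq:ga}\\
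&=\Ex\big[\mathsf I(\Ex[\hat P|A])\big]\notag\\
&\ge\Ex\big[\mathsf I(\Ex[P|A])\big]-O(\zeta)\label{eq:gb}\\
&\ge\Ex[\cI(m',\infty)]-O(\zeta)\notag\\
&\ge\Ex[\cI(m,\infty)]-O(\zeta).\label{eq:gc}
\end{align}
\end{subequations}
Here \eqref{eq:ga} holds because its left side equals $I(X_\kappa;\bY,\kappa)$. For \eqref{eq:gb}, maximal coupling and Fano's inequality show that two laws on $N$ points at total variation distance $\epsilon$ have entropies within $h(\epsilon)+\epsilon\log N$. This bound is concave in $\epsilon$, so \eqref{eq:conc} and Jensen's inequality apply.

For \eqref{eq:gc}, convexity gives $|\cI(m',\infty)-\cI(m,\infty)|\le\omega(|m'-m|)$, where $\omega(v)=H(X)-\cI(v,\infty)$ is concave and non-decreasing. If $d$ is the smallest spacing in $\cX$, then $\Ex[X-Y]\le v$ implies $\Pr\{X\ne Y\}\le v/d$. Hence $\omega(v)\le h(v/d)+(v/d)\log|\cX|$ for $v\le d/2$, and Jensen's inequality applies again.

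Combining \eqref{eq:super}, \eqref{eq:emul} and \eqref{eq:gc} completes the proof.
\end{proof}

No such constant exists for an isolated user.

\begin{proposition}
For every finite $B_{max}$ and every integer $b\ge1$, there are an i.i.d. load and an i.i.d. harvest with $\bar L_n-L_{1,n}(0)\ge\log b-2$ for all $n$.
\end{proposition}

\begin{proof}
Choose the energy unit so that $B_{max}<1$. Let $X$ be uniform on $\{0,\dots,N-1\}$, and let $E=2^J-1$ with $J$ uniform on $\{1,\dots,b\}$. Since $X-Y$ is an integer, it cannot exceed $E$, and so $\bar L_n\ge\log N-\Ex[J]$.

With a hidden harvest, draw $V$ uniformly from $\{2^{J-1},\dots,2^J-1\}$ and output $(X-V)^+$. The leakage is at most $\log N-(1-2^b/N)H(V)$, where $H(V)=\log b+\Ex[J]-1$. The claim follows for large $N$.
\end{proof}

\section{EHDs without a Battery}\label{sec:zero}

From now on $B_{max}=0$ and the harvest is i.i.d. with law $p_E$. For $\delta\ge0$, let $\cP_\delta$ be the set of laws of finite-valued $(T,U,E,X,Y)$ such that
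\begin{enumerate}
\item $E\sim p_E$, and $T$ is a function of $U$ independent of $E$;
\item $X\sim p_X$ is independent of $(U,E)$;
\item $Y\in\cX$ and $0\le X-Y\le E$;
\item $I(E;Y|U)\le\delta$.
\end{enumerate}
The variable $T$ is a public time-sharing schedule, and $U$ is the description of the weather conceded to the UP. In $\cP_0$ a reading reveals nothing about $E$ beyond $U$. Define
\begin{gather}
\Delta=H(U|E,T)-H(E|X,Y,U),\\
\cJ(R)=\min_{\cP_0}\big\{I(X;Y|U)+(\Delta-R)^+\big\}.\label{eq:J}
\end{gather}
The first term of $\Delta$ is the common randomness that the EMUs need in order to agree on $U$. The second is the secret randomness that the weather supplies.

\begin{theorem}\label{th:main}
If $B_{max}=0$ and the harvest is i.i.d., then for every $R\in[0,\infty]$,
\begin{equation}
\cJ(R)-\epsilon_K\le L_{K,n}(R)\le\cJ(R)+\frac{c'}{\sqrt n},
\end{equation}
where the constant $c'$ and the sequence $\epsilon_K\to0$ depend only on $p_X$, $p_E$ and $R$. Hence $L_{K,n}(R)\to\cJ(R)$ as $K,n\to\infty$ in any manner.
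\end{theorem}

We first rewrite \eqref{eq:J}. Let
\begin{align*}
F_1&=I(X;Y|U),\\
F_2&=I(X;Y|E,U)+H(U|T)-H(E).
\end{align*}
On $\cP_0$, the chain rule gives
\begin{gather*}
I(X;Y|E,U)=F_1+H(E|U)-H(E|X,Y,U),\\
H(U|T)+H(E|U)=H(E)+H(U|E,T).
\end{gather*}
Thus $F_2=F_1+\Delta$, and the objective in \eqref{eq:J} equals $\max\{F_1,F_2-R\}$.

\begin{lemma}\label{lem:card}
The minimum of $\max\{F_1,F_2-R\}$ over $\cP_\delta$ is attained with at most $3$ values of $T$ and $3(|\cE|+2)$ values of $U$. It tends to $\cJ(R)$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Fix a value $\tau$ of $T$ and the laws $p(e,x,y|u)$. Vary the weights $p(u|\tau)$ while preserving $p(e|\tau)$, $I(X;Y|U,T=\tau)$ and $I(E;Y|U,T=\tau)$. These $|\cE|+2$ linear equations define a polytope on which $F_2$ is concave. So $F_2$ is minimized at a vertex, which has at most $|\cE|+2$ nonzero weights. Do this for each $\tau$.

Next, $F_1$, $F_2$ and $I(E;Y|U)$ are affine in $p_T$. Minimizing $F_2$ with the other two fixed leaves at most three values of $T$. With the alphabets bounded, both claims follow from compactness and continuity.
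\end{proof}

\subsection{Achievability}

Fix a minimizing law $p\in\cP_0$. We may assume $R<\infty$, since otherwise a key of rate $\Delta^+$ can be used. Let $M=\lfloor2^{nR}\rfloor\ge2^{nR-1}$.

Draw $T^n$ i.i.d. from $p_T$. Consider the tree whose nodes at depth $t\ge1$ are the pairs $(w,e^t)$. Label its nodes independently with $C_t(w,e^t)\sim p(u|e_t,T_t)$. The schedule $T^n$ and the labeling $C$ are public. In slot $t$, every EMU reads the same label
\begin{equation}
U_t=C_t(W,E^t),
\end{equation}
and draws $Y_{k,t}$ from $p(y|X_{k,t},E_t,U_t)$ with fresh private randomness. This policy is causal and satisfies \eqref{eq:feas}.

Fix a user, omit its index, and put $O_t=(U_t,X_t,Y_t)$. Then
\begin{subequations}
\begin{align}
I(X^n;\bY^n|T^n,C)&\le I(X^n;Y^n,U^n|T^n,C)\label{eq:aa}\\
&\le I(X^n;Y^n,U^n,C|T^n)\notag\\
&\le nF_1+I(C;O^n|T^n).\label{eq:ab}
\end{align}
\end{subequations}
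Step \eqref{eq:aa} uses $I(E;Y|U)=0$. Given $(T^n,C,W,E^n,X^n,Y^n)$, the other readings are independent with laws $p(y|U_t)$, so they can be simulated from $U^n$. Step \eqref{eq:ab} follows from the chain rule, because the tuples $(T_t,E_t,O_t)$ are i.i.d. with law $p$ once $C$ is averaged out.

It remains to bound
\[
I(C;O^n|T^n)=\Ex\log\frac{\Pr(O^n|T^n,C)}{\prod_tp(O_t|T_t)}.
\]
For $o=(u,x,y)$, let $g(o,e)=p_E(e)p_X(x)p(y|x,e,u)$. Then $\sum_eg(o,e)p(u|e,\tau)=p(o|\tau)$, and
\begin{multline*}
\Pr(o^n|T^n,C)\\=\frac1M\sum_{w,e^n}\prod_{t=1}^n g(o_t,e_t)\,\mathbf 1\{C_t(w,e^t)=u_t\}.
\end{multline*}
Evaluate this sum at $O^n$ and take its expectation given $(T^n,W,E^n,O^n)$. The labels off the true path $(W,E^n)$ are still independent with their original laws. Hence the paths sharing no labeled node with the true path contribute at most $\prod_tp(O_t|T_t)$. Those sharing exactly its first $s\ge1$ labeled nodes contribute at most
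\[
\frac1M\prod_{t\le s}g(O_t,E_t)\prod_{t>s}p(O_t|T_t).
\]
Jensen's inequality now gives
\begin{equation}\label{eq:tree}
I(C;O^n|T^n)\le\Ex\log\Big(1+\frac1M\sum_{s=1}^n2^{D_s}\Big),
\end{equation}
where
\[
D_s=\sum_{t\le s}\log\frac{g(O_t,E_t)}{p(O_t|T_t)}
=\sum_{t\le s}\log\frac{p(E_t|O_t)}{p(U_t|E_t,T_t)}.
\]
This is a random walk whose steps have mean $\Delta$ and a finite variance $\sigma^2$. By Doob's inequality, $\Ex\max_s|D_s-s\Delta|\le2\sigma\sqrt n$. The right side of \eqref{eq:tree} is therefore at most
\begin{multline*}
\log(n+1)+\Ex\big(\max_sD_s-\log M\big)^+\\
\le n(\Delta-R)^++2\sigma\sqrt n+\log(n+1)+1.
\end{multline*}
For each realization of $(T^n,C)$, the bound in \eqref{eq:aa} is the same for every user and every $K$. Fixing a realization at which it does not exceed its mean proves the upper bound in Theorem~\ref{th:main}. \hfill$\square$

\subsection{Converse}

Fix a policy. Draw $(k,t)$ uniformly and independently of everything else, and set
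\begin{gather*}
(E,X,Y)=(E_t,X_{k,t},Y_{k,t}),\\
Z=(Y_{1,t},\dots,Y_{k-1,t}).
\end{gather*}

For $R=\infty$, take $U=(k,t,Z)$ and $T$ constant. Conditions 1)--3) hold, and
\[
I(E;Y|U)=\frac1{nK}\sum_tI(E_t;\bY_t)\le\frac{H(E)}K.
\]
By \eqref{eq:super}, $L\ge I(X;U,Y)=F_1$, and Lemma~\ref{lem:card} gives the result.

For $R<\infty$ we must also control $H(U|T)$. We construct a variable $U$ that is determined by the key, the weather and the past readings, and that the UP can recover almost exactly. Let $G_t=(W,E^t)$, write $G$ for its value at the random time, and set $T=(k,t,\bY^{t-1})$. Define the random probability vectors
\[
Q=\Pr(Y=\cdot\,|T,G),\qquad\hat Q=\Pr(Y=\cdot\,|T,Z).
\]
The users are independent given $G_t$, and remain so after conditioning on each user's past readings. Hence $Q=\Pr(Y=\cdot\,|T,G,Z)$, and the chain rule over $(t,k)$ gives
\begin{align*}
\Ex[D(Q\|\hat Q)]&=I(G;Y|T,Z)\\
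&\le\frac{I(G_n;\bY^n)}{nK}\le\frac{H(E)+R}K.
\end{align*}
Put $\gamma=(2(H(E)+R+1)/K)^{1/4}$, and let $K$ be large enough that $\gamma\le1/2$. Pinsker's inequality gives $\Ex\|Q-\hat Q\|_1\le\gamma^2$.

Consider the quantizer $\phi(q)=(\lfloor q(y)/\gamma+\theta\rfloor)_{y\in\cX}$. If $\theta$ is uniform on $[0,1)$, it separates $q$ from $q'$ with probability at most $\|q-q'\|_1/\gamma$. We can thus fix $\theta$ so that $\Pr\{\phi(Q)\ne\phi(\hat Q)\}\le\gamma$. Let
\[
U=(T,\phi(Q)).
\]
By Fano's inequality,
\begin{equation}\label{eq:eta}
H(U|T,Z)\le\eta\triangleq h(\gamma)+\gamma|\cX|\log(2+1/\gamma).
\end{equation}
Given $U=u$, let $q^+(y)$ be the largest possible value of $Q(y)$. Then $\sum_yq^+(y)\le1+|\cX|\gamma$, so each possible $Q$ has divergence at most $\log(1+|\cX|\gamma)$ from the normalization of $q^+$. Consequently,
\[
I(E;Y|U)\le I(G;Y|U)\le\delta\triangleq\log(1+|\cX|\gamma).
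\]
By causality, $E$ is independent of $T$, and $X$ is independent of $(T,G)$. The law of $(T,U,E,X,Y)$ therefore lies in $\cP_\delta$.

From \eqref{eq:super} and \eqref{eq:eta} we obtain a first bound,
\begin{equation}\label{eq:c1}
L\ge I(X;T,Z,Y)\ge I(X;U,Y)-\eta=F_1-\eta.
\end{equation}
For a second bound, write for each user
\begin{align*}
I(X_k^n;\bY^n)={}&\sum_tI(G_n;\bY_t|\bY^{t-1})\\
&+I(X_k^n;\bY^n,G_n)-I(G_n;\bY^n|X_k^n).
\end{align*}
Divide by $n$ and average over $k$. Since $U$ is a function of $(T,G)$, the first term is then at least $I(U;Z|T)\ge H(U|T)-\eta$. By \eqref{eq:super}, the second is at least $I(X;Y,E,U)=I(X;Y|E,U)$. The subtracted term is at most $H(G_n)/n\le H(E)+R$. Thus
\begin{equation}\label{eq:c2}
L\ge F_2-R-\eta.
\end{equation}
Both $\eta$ and $\delta$ vanish as $K\to\infty$, uniformly in $n$ and the policy. Lemma~\ref{lem:card}, \eqref{eq:c1} and \eqref{eq:c2} complete the proof of Theorem~\ref{th:main}. \hfill$\square$

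\subsection{Memoryless Policies}

A keyless policy is \textit{memoryless} if each output depends only on the user's current load, the current harvest and fresh randomness. Its slots are independent, so the least leakage of such policies is $L_{K,1}(0)$. Let $\cJ_{ml}$ be the minimum of $I(X;Y|U)$ over the laws in $\cP_0$ for which $U$ is a function of $E$.

\begin{corollary}
As $K\to\infty$, $L_{K,1}(0)\to\cJ_{ml}$. Moreover,
\begin{equation}\label{eq:chain}
\cI_0\le\cJ(\infty)\le\cJ(0)\le\cJ_{ml}\le\bar\cI_0.
\end{equation}
\end{corollary}

\begin{proof}
Achievability follows as in \eqref{eq:aa}. For the converse, let $j(\delta)$ be the corresponding minimum over $\cP_\delta$. There are finitely many partitions of $\cE$, so $j(\delta)\to\cJ_{ml}$ as $\delta\to0$ by compactness. When $n=1$ and $R=0$, the variable $U$ constructed above is a function of $(k,E)$. By Markov's inequality, its conditional law with $(E,X,Y)$ given $k$ satisfies $I(E;Y|U)\le\sqrt\delta$ for all but a fraction $\sqrt\delta$ of the users. So \eqref{eq:c1} gives $L\ge(1-\sqrt\delta)j(\sqrt\delta)-\eta$.

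The first inequality in \eqref{eq:chain} holds because $X$ and $U$ are independent. The second is immediate, the third holds because $\Delta\le0$ when $U$ is a function of $E$, and the last follows by taking $U=E$.
\end{proof}

\section{Binary and Ternary Input Loads}\label{sec:ex}

\subsection{Binary Input Load}

The example of \cite{GGP15} has binary load and harvest, with $\Pr\{X=1\}=q_x$ and $\Pr\{E=1\}=p_e$. An isolated user does best by spending the harvest whenever possible. If all users do so, any nonzero reading reveals that $E=0$. The other $K-1$ readings are all zero with probability $z=p_e+(1-p_e)(1-q_x)^{K-1}$, and hence
\[
L=(1-z)h(q_x)+z\big[h\big(q_x(1-\tfrac{p_e}z)\big)-q_xh(\tfrac{p_e}z)\big].
\]
For $q_x=0.7$ and $p_e=0.5$, this rises from $\cI_0\approx0.234$ at $K=1$ to about $0.439$ at $K=5$, while $\bar\cI_0\approx0.441$. For large $K$ no policy avoids this loss.

\begin{corollary}
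If $\cE=\{0,e\}$, then $\cJ(R)=\bar\cI_0$ for every $p_X$ and every $R$.
\end{corollary}

\begin{proof}
Take a law in $\cP_0$ and condition on $U=u$. If $E$ is determined, the leakage is at least $\cI(E)$. Otherwise $X-Y$ has the same mean under both harvests, namely zero, so the leakage is $H(X)\ge\cI(E)$. Averaging gives $F_1\ge\bar\cI_0$, and \eqref{eq:chain} gives the reverse inequality.
\end{proof}

\subsection{Ternary Input Load}

With two positive harvest levels, all the inequalities in \eqref{eq:chain} can be strict. Put
\begin{gather*}
s_*=1-\frac2{3\sqrt3},\qquad\ell=\log\frac{s_*}{1-s_*}\approx0.6763,\\
R_*=\frac{h(2^{-\ell})}2-\frac{h(s_*)}{6s_*}\approx0.2164.
\end{gather*}

\begin{proposition}
Let $X$ be uniform on $\{0,1,2\}$ and $E$ uniform on $\{1,2\}$. Then
\begin{align*}
\cI_0&=\tfrac23h(\tfrac14)-\tfrac13\approx0.208,\\
\cJ(\infty)&=\ell/3\approx0.225,\\
\cJ(\infty)&<\cJ(0)<0.236,\\
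\cJ_{ml}&=\log3-\tfrac43\approx0.252,\\
\bar\cI_0&=\tfrac13.
\end{align*}
Furthermore, $\cJ(R)=\cJ(\infty)$ if and only if $R\ge R_*$.
\end{proposition}

\begin{proof}
Let $\alpha=\Pr\{Y=0|X=1\}$ and $\beta=\Pr\{Y=0|X=2\}$. Merging the outputs $1$ and $2$ gives
\[
I(X;Y)\ge f(\alpha,\beta)\triangleq h\big(\tfrac{1+\alpha+\beta}3\big)-\tfrac{h(\alpha)+h(\beta)}3,
\]
with equality if $Y\in\{0,1\}$. The function $f$ is convex and non-negative, and $f(1,1)=0$. For fixed $\beta$ it is least at $\alpha=(1+\beta)/2$, and this least value is non-increasing in $\beta$. A single user is constrained only by $\beta\le\Pr\{E=2\}$. This gives $\cI_0$, as well as $\cI(1)=2/3$ and $\cI(2)=0$, and hence $\bar\cI_0$.

\textit{Achievability.} The \textit{swap rule} maps the loads $(0,1,2)$ to $(0,0,1)$ when $E=1$, and to $(0,1,0)$ when $E=2$. Its output is independent of $E$, and it leaks $f(s,1-s)=h(\frac13)-\frac23h(s)$ when $\Pr\{E=1\}=s$. With $U$ constant it gives $F_1=\log3-\frac43$ and $\Delta=-\frac13$.

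Alternatively, let $U=1$ always when $E=1$, and with probability $2^{-\ell}$ when $E=2$. Otherwise let $U=0$. Then $\Pr\{U=1\}=1/(2s_*)$ and $\Pr\{E=1|U=1\}=s_*$. Use the swap rule if $U=1$, and output zero if $U=0$. Since $h(s_*)=\frac32h(\frac13)-\ell s_*$, we have $f(s_*,1-s_*)=2\ell s_*/3$. Thus $F_1=\ell/3$ and $\Delta=R_*$. Time-sharing the two laws with weights $0.4$ and $0.6$ gives $\Delta<0$ and $F_1<0.236$.

\textit{Converse.} Take a law in $\cP_0$ and condition on $U=u$. Let $s=\Pr\{E=1\}$ under this conditioning. If $s>0$, let $r=\Pr\{Y=0|X=1,E=1\}$. Then $\alpha\ge sr$, and the independence of $Y$ and $E$ forces $\alpha+\beta=r$. The tangent plane of $f$ at $(s_*,1-s_*)$ gives
\begin{align}
3f(\alpha,\beta)&\ge1-r+\ell(1+\alpha-\beta)\notag\\
&\ge2\ell s+(1-r)\big(1-\ell(2s-1)\big)\ge2\ell s.\label{eq:tan}
\end{align}
The final bound is trivial for $s=0$. Averaging over $u$ yields $F_1\ge\ell/3$.

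Suppose that $F_1=\ell/3$. For $s>0$, equality in \eqref{eq:tan} requires $r=1$ and $\alpha=s$, and then $s=s_*$ by the strict concavity of $h$. For such $u$, the pair $(X,Y)$ determines $E$ unless $X=0$. Let $U'$ indicate that $s=s_*$. Since $T$ is independent of $E$, we have $\Pr\{U'=1|T\}=1/(2s_*)$. It follows that
\begin{gather*}
H(U|E,T)\ge H(U'|E,T)=h(2^{-\ell})/2,\\
H(E|X,Y,U)=h(s_*)/(6s_*),
\end{gather*}
and so $\Delta\ge R_*$. The minimum in \eqref{eq:J} is attained, and therefore $\cJ(R)>\ell/3$ for $R<R_*$.

Finally, $\cE$ has two partitions. The choice $U=E$ gives at best $1/3$. A constant $U$ requires $\alpha+\beta=r\le1$. By symmetry, convexity and $f(1,1)=0$, we then have $f(\alpha,\beta)\ge f(\frac r2,\frac r2)\ge f(\frac12,\frac12)=\log3-\frac43$.
\end{proof}

\begin{remark}
The neighbors can also be harmless. For the same load with $\Pr\{E=2\}=1/3$, the swap rule has $(\alpha,\beta)=(\frac23,\frac13)$, which is the single-user optimum. In that case $\cJ(0)=\cI_0=h(\frac13)/3<\bar\cI_0=\frac49$.
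\end{remark}

\section{Conclusions}\label{sec:end}

We have examined how much privacy a hidden harvest provides when it is common to many users with i.i.d. finite-alphabet loads. In the limit of many users, the gain over a known harvest is at most two bits per slot for every battery capacity. For an i.i.d. harvest and no battery, the limiting leakage rate is $\cJ(R)$. Attaining it may require memory even though no energy is stored, because past weather lets the users coordinate in secret. We have not determined the best constant in Theorem~\ref{th:gap} or the speed of convergence in $K$ in Theorem~\ref{th:main}. The case of harvests that are correlated but not identical also remains open.

\end{document}
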